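# Releasing a Single Parameter Privately at the Scale of Its Observed Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the differentially private release of one linear functional of a generalized linear model fit. Asi, Duchi, and Talwar reach error proportional to the local sensitivity once the sample size passes a threshold that grows with the condition number and, for covariates in a cube, as $d^{3/2}$. They ask what the correct threshold is. We show that it is linear in $d$ and free of the condition number, with matching upper and lower bounds. At the same sample size we then go below the local sensitivity. An efficient mechanism, which needs no bound on the covariates, has error governed by the largest influence of an *observed* covariate. For robust regression with a sub-Gaussian design, this removes the dimension from the error. Lower bounds show that each factor in the guarantee is necessary.

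## 1 Introduction

A regression is often fit to learn one coefficient, with the remaining covariates present only as controls. One would hope that privacy for this coefficient costs little more than privacy for a scalar mean. The controls could raise the cost in two ways: through the sample size needed before any release is possible, and through the noise added afterward. We determine both.

Let $P_n$ be the empirical distribution of $(x_i,y_i)\in\mathbb R^d\times\mathcal Y$, $i\le n$. For a loss $\ell_\theta(x,y)=h(x^T\theta,y)$ and $\lambda_{\rm reg}\ge0$, define
$$\theta(P_n)=\operatorname*{argmin}_\theta\Big\{P_n\ell_\theta+\frac{\lambda_{\rm reg}}2\|\theta-\theta_0\|_2^2\Big\},\qquad H=P_n\ddot\ell_{\theta(P_n)}+\lambda_{\rm reg}I.$$
The sample is *regular* if the minimizer exists and $H\succ0$. Our target is $u^T\theta(P_n)$ for a fixed $u\neq0$. Two samples are *neighbors* if replacing one observation turns one into the other.

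**Definition 1** ([8]). A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(P_n)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(P_n')\in E)+\delta$ for all neighbors $P_n,P_n'$ and all events $E$.

We take $0<\varepsilon\le1$ and $0<\delta\le\frac12$ throughout. For a covariate domain $\mathcal X$, two sensitivities matter:
$$\Delta_{\mathcal X}=\frac2n\sup_{x\in\mathcal X}|u^TH^{-1}x|,\qquad \Delta_{\rm obs}=\frac2n\max_{i\le n}|u^TH^{-1}x_i|.$$
The first is the first-order bound on the local sensitivity [15]. The second involves only the observed covariates and can be smaller by a factor of order $\sqrt d$.

The closest work is by Asi, Duchi, and Talwar [2]. Suppose $\mathcal X$ is an $\ell_p$-ball, $p\ge2$, of Euclidean radius $r$, and let $\kappa$ be the condition number of $H$. Their main theorem [2, §3.3] gives, with probability $1-\delta-\beta$,
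$$\text{error}\lesssim\frac{\Delta_{\mathcal X}}\varepsilon\sqrt{\log\tfrac1\delta\,\log\tfrac1\beta}\qquad\text{when}\qquad n\gtrsim\kappa\,d^{\frac12-\frac1p}\,\frac{r^2}{\lambda_{\min}(H)}\,\frac{\log(1/\delta)}\varepsilon.\tag{1}$$
They leave open the true dimension dependence of this threshold.

Several other approaches bear on the problem. The inverse sensitivity mechanism [1] competes with the local sensitivity, but has no general efficient implementation. Black-box methods [11, 13] have error controlled by the estimator's values on large subsamples, at a cost of $n^{\Theta(\varepsilon^{-1}\log(1/\delta))}$ evaluations or similar. For least squares, Brown et al. [4] build on the stable outlier removal of [5] (see also [12]). On isotropic data they require $n\gtrsim d\log^2(1/\delta)/\varepsilon^2$ and add noise of order $\sqrt{d\log(1/\delta)}/(n\varepsilon)$ to each coordinate.

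More recently, Brown, Linder, Majid, and Singhal [6] study a single population parameter. In Gaussian linear regression, they test its sign at resolution $\alpha$ using $d\log(1/\delta)/(t\varepsilon)+\operatorname{poly}(\frac1{\alpha\varepsilon}\log\frac n\delta)$ samples and time $e^{O(t)}\operatorname{poly}(n,d)$, and they give a related estimator. For that design their dimension term is smaller than ours by the factor $t$. Our guarantees hold sample by sample and give privacy error of order $1/(n\varepsilon)$.

### 1.1 Heuristic development and overview of results

The factor $\kappa d^{1/2-1/p}$ in (1) arises from bounding the change in the Hessian in the semidefinite order alone. That change has more structure. It equals $\sum_ic_ix_ix_i^T$ for small scalars $c_i$, so
$$u^T(H'^{-1}-H^{-1})x=-\sum_ic_i\,(u^TH^{-1}x_i)\,(x_i^TH'^{-1}x).\tag{2}$$
The direction $u$ enters the right side only through the influences $u^TH^{-1}x_i$ of data points. Influences should therefore control their own perturbations, whatever the shape of $\mathcal X$. Identity (2) also suggests that we can downweight the few points of large influence, refit, and iterate, and that this iteration will contract.

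We make both ideas rigorous.

**(i)** Theorem 1 deletes $\kappa d^{1/2-1/p}$ from (1), for any domain. Its noise is within a factor $1+\zeta$ of Laplace noise at scale $\Delta_{\mathcal X}/\varepsilon$.

**(ii)** Theorem 2, the main result, dispenses with the domain and replaces $\Delta_{\mathcal X}$ by $\Delta_{\rm obs}$, at the price of a factor $\log\log n$.

**(iii)** Theorem 3 shows that the threshold, the scale $\Delta_{\rm obs}/\varepsilon$, and the factor $\log\log n$ are all necessary.

## 2 Preliminaries: losses, weighted samples, and privacy tools

### 2.1 The loss class

We assume that each $h(\cdot,y)$ is convex and $C^2$, with
$$|h'(t,y)|\le1,\qquad h''(t+s,y)\le e^{|s|}h''(t,y).\tag{3}$$
The second condition is quasi-self-concordance [3]. Logistic regression satisfies (3). So does *robust regression*, for which
$$h(t,y)=\log(1+e^{t-y})+\log(1+e^{y-t}),\qquad h'(t,y)=\tanh\tfrac{t-y}2.$$

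Up to scaling, (3) covers all the losses in (1). Those satisfy $|h'|\le B$ and $h''(t+s)\le(1+\alpha|s|)h''(t)$ for small $s$, and subdividing $s$ gives $h''(t+s)\le e^{\alpha|s|}h''(t)$ for all $s$. Replacing $(h,x,\lambda_{\rm reg})$ by $(\frac\alpha Bh(\cdot/\alpha),\,\alpha x,\,\frac\alpha B\lambda_{\rm reg})$ then yields (3) and preserves $\theta(P_n)$.

Since $2\ge\int h''(t+s)\,ds\ge h''(t)\int e^{-|s|}ds$, we have $h''\le1$. For $|s|\le1$, (3) also gives
$$|h''(t+s)-h''(t)|\le2|s|h''(t),\qquad|h'(t+s)-h'(t)-sh''(t)|\le s^2h''(t).\tag{4}$$

### 2.2 Weighted samples

For observations indexed by a finite set $\mathcal I$ and weights $w\in[0,1]^{\mathcal I}$, let
$$F_w(\theta)=\sum_iw_ih(x_i^T\theta,y_i)+\frac{n\lambda_{\rm reg}}2\|\theta-\theta_0\|_2^2.$$
Call $w$ *regular* if $F_w$ has a minimizer $\theta_w$ with $Q_w=\nabla^2F_w(\theta_w)\succ0$. The *influence* of $x$ is then $a_w(x)=u^TQ_w^{-1}x$. We identify sets with their indicator vectors. Unit weights on the sample give $Q_{\mathbf 1}=nH$.

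We measure leverage through a reference matrix. Fix one of the choices
$$M_w=I\quad\text{(Euclidean)},\qquad M_w=\sum_iw_ix_ix_i^T+n\lambda_{\rm reg}I\quad\text{(Gram)},$$
and set
$$\chi_w=\lambda_{\max}(Q_w^{-1}M_w),\qquad\Lambda_w(x)=\chi_w\,x^TM_w^{-1}x\ \ge\ x^TQ_w^{-1}x.$$
In the Gram case $M_w\succeq Q_w$, so $\chi_w\ge1$. The *leverage of the sample* is $L=n\max_{i\le n}\Lambda_{\mathbf 1}(x_i)$. With $\widehat\Sigma=P_nxx^T+\lambda_{\rm reg}I$, the two choices give
$$L=\frac{\max_i\|x_i\|_2^2}{\lambda_{\min}(H)}\qquad\text{and}\qquad L=\lambda_{\max}(H^{-1}\widehat\Sigma)\,\max_ix_i^T\widehat\Sigma^{-1}x_i.$$
The first is at most the ratio $r^2/\lambda_{\min}(H)$ in (1). When $\lambda_{\rm reg}=0$, the second is invariant under invertible linear maps of the covariates.

### 2.3 Privacy tools

Write $\mathrm{Lap}(b)$ for an independent Laplace variable of scale $b$, so that $\mathbb P(\mathrm{Lap}(b)>bs)=e^{-s}/2$ for $s\ge0$. Shifting it by $\Delta$ changes its density by a factor at most $e^{|\Delta|/b}$. We use the following standard form of composition with propose-test-release [7].

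**Lemma 1.** Fix neighbors $P_n,P_n'$ and a procedure that draws $W_1,\dots,W_p$ in sequence. Suppose a set $\mathcal G$ of transcripts has probability at least $1-\delta$ on input $P_n$. Suppose also that, on $\mathcal G$, the conditional density of each $W_j$ given its predecessors is at most $e^{\varepsilon_j}$ times as large under $P_n$ as under $P_n'$. Then the inequality in Definition 1 holds for this pair, with $\varepsilon=\sum_j\varepsilon_j$.

*Proof.* Multiply the conditional densities and integrate over $E\cap\mathcal G$. ∎

To count outliers stably, we adapt the score of Brown, Hopkins, and Smith [5]. For an integer $k\ge2$, values $b\in\mathbb R_+^{\mathcal I}$, and weights $p\in[0,1]^{\mathcal I}$, let
$$\operatorname{sc}(b,p)=\min\Big\{k,\ \min_{s\in\{0,\dots,k\}}\Big(s+\sum_ip_i1\{b_i>1+s/k\}\Big)\Big\}.$$

**Lemma 2.**

(a) If $\operatorname{sc}(b,p)<k$, then $\sum_ip_i1\{b_i>2\}\le\operatorname{sc}(b,p)$.

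(b) If $\min\{b_i',3\}\le b_i+1/k$ on $\operatorname{supp}p'$, then $\operatorname{sc}(b',p')\le\operatorname{sc}(b,p)+1+\|p-p'\|_1$.

*Proof.* Both claims are trivial unless $\operatorname{sc}(b,p)<k$. In that case the minimum is attained at some $s\le k-1$, which gives (a). For (b), use $s+1$ in $\operatorname{sc}(b',p')$. On $\operatorname{supp}p'$, the inequality $b_i'>1+(s+1)/k$ implies $b_i>1+s/k$. ∎

## 3 Release algorithms for GLMs

As in [2], we assume exact arithmetic and exact convex minimization. The output $\perp$ denotes a refusal to answer and counts as infinite error.

### 3.1 Releasing a parameter with a known covariate domain

Suppose all covariates lie in a public set $\mathcal X$ that spans $\mathbb R^d$, and let $r=\sup_{x\in\mathcal X}\|x\|_2<\infty$.

> **Algorithm 1: Release at the local sensitivity.** Given $\zeta\in(0,1]$, set $\varepsilon_0=\zeta\varepsilon/8$, $t=\varepsilon_0^{-1}\log\frac1\delta$, and $N_0=400t/\zeta$.
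>
> i. Let $N=n\lambda_{\min}(H)/r^2$, with $N=0$ for an irregular sample. If $N+\mathrm{Lap}(20/\varepsilon_0)<N_0+20t$ or $N=0$, return $\perp$.
>
> ii. Set $\log\widehat\Delta=\log\Delta_{\mathcal X}+\mathrm{Lap}(40/(N_0\varepsilon_0))$.
>
> iii. Return $T=u^T\theta(P_n)+\mathrm{Lap}(e^{\zeta/2}\widehat\Delta/\varepsilon)$.

**Theorem 1.** Algorithm 1 is $(\varepsilon,\delta)$-differentially private. If $P_n$ is regular and
$$n\ge\frac{3520}{\zeta^2}\cdot\frac{r^2}{\lambda_{\min}(H)}\cdot\frac{\log(1/\delta)}\varepsilon,\tag{C1}$$
then for each $\beta\in(0,1)$, with probability at least $1-\delta-\beta$,
$$|T-u^T\theta(P_n)|\le(1+\zeta)\frac{\Delta_{\mathcal X}}\varepsilon\log\frac1\beta.$$

The proof is in Section 6.1. Besides lowering the threshold in (1), the theorem sharpens its error bound whenever $\beta\ge\delta$.

### 3.2 Releasing a parameter at its observed influence

Now let the covariates range over all of $\mathbb R^d$, so that $\Delta_{\mathcal X}=\infty$. For the remaining results assume $n\ge3$, $\delta\le1/n$, and $\beta\in[\delta,\frac12]$. Set
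$$\varepsilon_0=\frac\varepsilon5,\quad J=\lceil10\log_2n\rceil,\quad k=\Big\lceil\frac{100}{\varepsilon_0}\log\frac{2J}\delta\Big\rceil,\quad\tau=\frac{10^{-5}}k,\quad t=\frac{12}{\varepsilon_0}\log\frac{2J}\beta.$$
Thus $k\asymp\varepsilon^{-1}\log\frac1\delta$. Let $\phi(b)=\min\{1,(2-b)_+\}$. Call $w$ *admissible* if it is regular, $\|w\|_1\ge n-2k$, and $\Lambda_w(x_i)\le16\tau$ on $\operatorname{supp}w$.

We use two deterministic filters. The first removes points of high leverage.

> **Algorithm 2: Leverage filter.**
>
> i. Start from $A=\{1,\dots,n\}$. Until $A$ is admissible, delete an index maximizing $x_i^TM_A^{-1}x_i$ over $A$. Let $w^0$ be the resulting set.
>
> ii. For $j=1,\dots,R$, where $R=\lceil\log_2(5k)\rceil$, set $w_i^j=\phi\big(\Lambda_{w^{j-1}}(x_i)/(4\tau)\big)$ for every $i\le n$.
>
> iii. Return $w=w^R$ and $q=\operatorname{sc}\big((\Lambda_w(x_i)/\tau)_i,\mathbf 1\big)$.
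>
> The filter *fails*, and returns $q=k$, if step i needs more than $k$ deletions or meets a singular $M_A$, or if some $w^j$ is not admissible.

The second removes points of high influence, one dyadic scale at a time. Each scale reweights the original $w$ afresh, so differences between neighboring samples do not accumulate.

> **Algorithm 3: Influence filter.** The input is $w$ from Algorithm 2, with $q<k$.
>
> i. For every integer $m$ with $2^m\ge\max_{i\in\operatorname{supp}w}|a_w(x_i)|$, set $v^m=w$ and $q_m=0$.
>
> ii. For smaller $m$, in decreasing order, set
> $$b_i^m=2^{-m}|a_{v^{m+1}}(x_i)|,\qquad q_m=\max\{q_{m+1},\operatorname{sc}(b^m,w)\},\qquad v_i^m=w_i\,\phi(b_i^m/2).$$
>
> iii. If $q_m$ reaches $k$, stop and set $q_l=k$ for all $l<m$.

The mechanism privately selects a scale at which the second filter has just begun to act.

> **Algorithm 4: Release at the observed influence.**
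>
> i. Run Algorithm 2. If $q+\mathrm{Lap}(6/\varepsilon_0)>k/2$ or $q=k$, return $\perp$.
>
> ii. Set $\sigma=(u^TQ_w^{-1}u)^{1/2}$, $m_0=\lceil\log_2\sigma+\mathrm{Lap}(1/(k\varepsilon_0))\rceil$, and $m_1=m_0-J+1$.
>
> iii. Run Algorithm 3 down to scale $m_1$. Let $\rho_{m_1}=q_{m_1}-t$, and let $\rho_m=\max\{q_m-t,\ t-q_{m-1}\}$ for $m>m_1$. Draw $\hat m\in\{m_1,\dots,m_0\}$ with probabilities proportional to $e^{-\varepsilon_0\rho_m/12}$.
>
> iv. If $q_{\hat m}+\mathrm{Lap}(6/\varepsilon_0)>k/2$ or $q_{\hat m}=k$, return $\perp$.
>
> v. Return $T=u^T\theta_{v^{\hat m}}+\mathrm{Lap}(60\cdot2^{\hat m}/\varepsilon_0)$.

**Theorem 2.** With either reference matrix, Algorithm 4 is $(\varepsilon,\delta)$-differentially private over all samples from $\mathbb R^d\times\mathcal Y$. On every input, it computes $O(\varepsilon^{-1}\log\frac1\delta)$ weighted fits in expectation. If $P_n$ is regular and
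$$n\ \ge\ 10^5kL\ \asymp\ L\,\frac{\log(1/\delta)}\varepsilon,\tag{C2}$$
then for a numerical constant $C$, with probability at least $1-\delta-\beta$,
$$|T-u^T\theta(P_n)|\le\frac C\varepsilon\Big(\Delta_{\rm obs}+n^{-10}\sqrt{\lambda_{\rm reg}}\,\|H^{-1}u\|_2\Big)\log\frac{\log n}\beta.$$

The proof is in Section 6.2. The algorithm is given no bound on $L$, $\Delta_{\rm obs}$, $\theta(P_n)$, or the covariates.

### 3.3 Dimension dependence and optimality

For random designs, $\Delta_{\rm obs}$ does not grow with the dimension.

**Corollary 1.** Let the observations be i.i.d. with $y=x^T\theta^\star+\xi$. Assume $\Sigma=\mathbb E\,xx^T\succ0$ and $\mathbb E\exp\big((z^Tx)^2/(K^2z^T\Sigma z)\big)\le2$ for all $z\ne0$. Assume $\xi$ is symmetric and independent of $x$, with $\mathbb P(|\xi|\le1)\ge\frac12$. Run Algorithm 4 for robust regression with $\lambda_{\rm reg}=0$ and the Gram reference. If $n\ge C_K(d+\log\frac n\beta)\,\varepsilon^{-1}\log\frac1\delta$, then with probability at least $1-\delta-2\beta$,
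$$|T-u^T\theta(P_n)|\le C_K\frac{\sqrt{u^T\Sigma^{-1}u}}{n\varepsilon}\sqrt{\log\frac n\beta}\ \log\frac{\log n}\beta.$$
Here $C_K$ depends only on $K$.

Appendix A contains the proof. It also shows that for Gaussian covariates and fixed confidence, $\widetilde O\big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}+\frac{d\log(1/\delta)}\varepsilon\big)$ samples suffice to estimate $u^T\theta^\star$ within $\alpha\sqrt{u^T\Sigma^{-1}u}$, with $\Sigma$ and $\theta^\star$ unknown and unbounded.

In the model of Corollary 1, with covariates uniform on $[-1,1]^d$ and a worst-case unit vector $u$, the guarantees compare as follows, up to logarithmic factors.

| | Sample size | Privacy error |
|---|---|---|
| Asi–Duchi–Talwar [2] | $d^{3/2}/\varepsilon$ | $\sqrt d/(n\varepsilon)$ |
| Theorem 1 | $d/\varepsilon$ | $\sqrt d/(n\varepsilon)$ |
| Theorem 2 | $d/\varepsilon$ | $1/(n\varepsilon)$ |

The last row is consistent with the lower bounds of [1] in terms of local sensitivity. Those bounds ask for equal accuracy on nearby samples containing new, highly influential points, and on such samples $\Delta_{\rm obs}$ is itself large.

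**Theorem 3.** Consider robust regression with $\lambda_{\rm reg}=0$, and let $\mathcal A$ be any $(\varepsilon,\delta)$-differentially private mechanism.

(a) *The threshold.* Let $d$ be a power of two, $1\le m\le n/d$ an integer, and $\delta\le\varepsilon^2/4$. There is a family of samples with common covariates in $\{\pm1\}^d$ and a common Hessian, satisfying $L=d/\lambda_{\min}(H)=2n/m$, with the following property. If $n<\frac L{4\varepsilon}\log\frac1\delta$, then for every $b<\infty$ the error of $\mathcal A$ exceeds $b$ with probability at least $\frac12$ on some member of the family.

(b) *The error scale.* Let $P_n$ be any regular sample satisfying (C2), and let $\delta/\varepsilon\le\beta\le\frac1{16}$. There is a sample on which $\mathcal A$ has error at least $\frac{\Delta_{\rm obs}(P_n)}{16\varepsilon}\log\frac1\beta$ with probability at least $\beta$. This sample differs from $P_n$ in at most $\varepsilon^{-1}\log\frac1\beta$ observations and uses only covariates occurring in $P_n$. Its values of $L$ and $\Delta_{\rm obs}$ are at most twice those of $P_n$.

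(c) *The iterated logarithm.* Let $d=u=1$, let $n$ exceed a numerical constant, and suppose $\varepsilon^{-1}\log\frac1\delta\le\sqrt n$. On some sample satisfying (C2), $\mathcal A$ has error at least $c\,\varepsilon^{-1}\Delta_{\rm obs}\log\log n$ with probability at least $\frac12$, where $c>0$ is numerical.

The proof is in Section 7. Part (a) with $n=md$ and Theorem 1 together answer the question in [2]. Over well-conditioned samples in the cube, the threshold is $\Theta(d\log(1/\delta)/\varepsilon)$.

## 4 Parameter and influence stability guarantees

### 4.1 A perturbation bound

All our results rest on the next proposition. Parts (a) and (b) are in the tradition of self-concordant and leave-out analyses [3, 16]. Part (c) makes (2) quantitative.

**Proposition 1.** Let $w$ be regular and $w'\in[0,1]^{\mathcal I}$, and put $e=w'-w$ and $D=\|e\|_1$. Suppose that $x_i^TQ_w^{-1}x_i\le\nu$ and $|a_w(x_i)|\le S$ on $\operatorname{supp}w\cup\operatorname{supp}w'$, where $\nu>0$ and $\eta:=\nu D\le\frac1{10}$. Then $w'$ is regular, and the following hold.

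(a) $(1-5\eta)Q_w\preceq Q_{w'}\preceq(1+5\eta)Q_w$, and $|x_i^T(\theta_{w'}-\theta_w)|\le2\eta$ on both supports.

(b) $\big|u^T(\theta_{w'}-\theta_w)+\sum_ie_i\,h'(x_i^T\theta_{w'},y_i)\,a_w(x_i)\big|\le4\eta DS$. In particular, $|u^T(\theta_{w'}-\theta_w)|\le(1+4\eta)DS$.

(c) $|a_{w'}(x)-a_w(x)|\le10\eta S$ for every $x$ with $x^TQ_w^{-1}x\le\nu$.

*Proof.* Assume $D>0$. Write $Q=Q_w$, $\theta=\theta_w$, $h_i''=h''(x_i^T\theta,y_i)$, and $\|z\|_Q^2=z^TQz$. On the two supports, $|x_i^Tz|\le\sqrt\nu\|z\|_Q$ for all $z$.

If $\|z\|_Q=2D\sqrt\nu$, then $|x_i^Tz|\le2\eta$, and (3) gives
$$z^T\nabla F_{w'}(\theta+z)\ge z^T\nabla F_w(\theta+z)-D\sqrt\nu\|z\|_Q\ge\big(e^{-2\eta}-\tfrac12\big)\|z\|_Q^2>0.$$
By convexity, $F_{w'}$ has a minimizer $\theta'=\theta+g$ with $\|g\|_Q\le2D\sqrt\nu$. Hence $|x_i^Tg|\le2\eta$.

Let $Q'=\nabla^2F_{w'}(\theta')$. By (4) and $h''\le1$,
$$Q'-Q=\sum_ic_ix_ix_i^T,\qquad|c_i|\le2w_ih_i''|x_i^Tg|+|e_i|.$$
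Since $x_ix_i^T\preceq\nu Q$, we get $\pm(Q'-Q)\preceq4\eta Q+\eta Q$. This proves regularity and (a).

For (b), expand $\nabla F_{w'}(\theta')=0$ using (4):
$$0=Qg+\sum_iw_ir_ix_i+\sum_ie_ih'(x_i^T\theta',y_i)x_i,\qquad|r_i|\le h_i''(x_i^Tg)^2.$$
Multiply by $u^TQ^{-1}$. The middle sum contributes at most $S\|g\|_Q^2\le4\eta DS$ in absolute value.

For (c), Cauchy–Schwarz with weights $w_ih_i''$ gives, for every $z$,
$$\sum_i|c_i||x_i^Tz|\le(2\|g\|_Q+D\sqrt\nu)\|z\|_Q\le5D\sqrt\nu\|z\|_Q.$$
Take $z=Q'^{-1}x$, for which $\|z\|_Q\le2\sqrt\nu$ because $Q'\succeq Q/2$. The identity $a_{w'}(x)-a_w(x)=-\sum_ic_i\,a_w(x_i)\,x_i^Tz$ now gives (c). ∎

**Corollary 2.** Let $w$ be regular, with $\Lambda_w(x_i)\le\nu$ on $\operatorname{supp}w\cup\operatorname{supp}w'$ and $\eta=\nu\|w-w'\|_1\le\frac1{100}$. Then $w'$ is regular. For every $x$, passing from $w$ to $w'$ multiplies each of $\Lambda_w(x)$ and $x^TQ_w^{-1}x$ by a factor in $[e^{-8\eta},e^{8\eta}]$.

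*Proof.* We have $(1-\eta)M_w\preceq M_{w'}\preceq(1+\eta)M_w$. This is trivial in the Euclidean case, and in the Gram case it follows from $x_i^TM_w^{-1}x_i\le\nu$. With Proposition 1(a), the logarithm of either factor is at most $-\log(1-5\eta)-2\log(1-\eta)\le8\eta$ in absolute value. ∎

### 4.2 Comparing admissible weights

To compare neighbors, take $\mathcal I=\{1,\dots,n+1\}$, where $P_n$ omits index $n+1$ and $P_n'$ omits index $n$. Extend all weights by zero. Any two weight vectors of mass at least $n-2k$ are then within $\ell_1$-distance $4k+2\le5k$.

**Lemma 3.** Let $w$ be admissible, $\|w'\|_1\ge n-2k$, and $D=\|w-w'\|_1$.

(a) If $\Lambda_w(x_i)\le15\tau$ on $\operatorname{supp}w'$, then $w'$ is admissible.

(b) If $w'$ is admissible, then $|\log(\Lambda_{w'}(x)/\Lambda_w(x))|\le128\tau D\le0.01$ for all $x\ne0$. The same bound holds with $x^TQ^{-1}x$ in place of $\Lambda(x)$.

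(c) Suppose $w'$ is admissible, $|a_w(x_i)|\le S$ on $\operatorname{supp}w$, and $|a_{w'}(x_i)|\le S$ on $\operatorname{supp}w'$. Then $|u^T(\theta_w-\theta_{w'})|\le2SD$. Moreover, $|a_w(x_i)-a_{w'}(x_i)|\le170\tau SD$ whenever $i$ is in the support of some admissible vector.

*Proof.* Part (a) follows from Corollary 2 with $\nu=16\tau$, since $\eta\le80k\tau<10^{-3}$.

For (b) and (c), let $v$ be the coordinatewise minimum of $w$ and $w'$. Its support lies in both supports, and $\|w-v\|_1+\|w'-v\|_1=D$. Applying Corollary 2 from $w$ to $v$ and from $w'$ to $v$ gives (b).

By (b), an index in the support of any admissible vector has $\Lambda_w(x_i),\Lambda_{w'}(x_i)\le17\tau$. Applying Proposition 1(b,c) with $\nu=17\tau$ to the same two pairs gives (c). ∎

## 5 Stability of the filters

Primes denote quantities computed on the neighbor $P_n'$.

### 5.1 The leverage filter

**Proposition 2.**

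(a) If $P_n$ is regular and satisfies (C2), then $w=\mathbf 1$ and $q=0$.

(b) If $q<k$, then every $v$ with $0\le v\le w$ and $\|w-v\|_1\le k$ is admissible.

(c) Always $|q-q'|\le3$. If $q<k$, then the filter does not fail on $P_n'$, and $\|w-w'\|_1\le5$.

*Proof.* Under (C2), $\Lambda_{\mathbf 1}(x_i)\le\tau$ for all $i\le n$. No weight ever changes, which gives (a).

Now suppose $q<k$, and let $G=\{i\le n-1:\Lambda_w(x_i)\le2\tau\}$. Since $q$ is an integer, Lemma 2(a) gives $|G|\ge n-k$. By Lemma 3(a,b), $G$ is admissible, and
$$\Lambda_v(x_i)\le3\tau\qquad\text{for all }i\in G\text{ and all admissible }v.\tag{5}$$
On either sample, the update in step ii therefore maps an admissible $v$ to a vector that equals $1$ on $G$ and is supported where $\Lambda_v(x_i)<8\tau$. This vector is admissible by Lemma 3(a). In particular, $\|w\|_1\ge n-k$ and $\Lambda_{w^{R-1}}(x_i)<8\tau$ on $\operatorname{supp}w$. Lemma 3(a), applied from $w^{R-1}$, then gives (b).

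*Step i succeeds on $P_n'$.* That sample has at most $k$ indices outside $G$, and $M_A\succeq M_G\succ0$ as long as $A\supseteq G$. Unless the loop stops sooner, within $k$ deletions it reaches a set $A\supseteq G$ that either equals $G$ or has its selected maximizer $l$ in $G$. In the first case $A$ is admissible. In the second, every $i\in A$ satisfies
$$x_i^TM_A^{-1}x_i\le x_l^TM_G^{-1}x_l\le3\tau/\chi_G.$$
It follows that $M_G\succeq(1-3k\tau)M_A$. This is trivial in the Euclidean case and uses $\chi_G\ge1$ in the Gram case. Thus $\Lambda_G(x_i)\le4\tau$ on $A$, and $A$ is admissible by Lemma 3(a). The subsequent updates preserve admissibility, so the filter does not fail.

*The iterations contract.* Let $D_j=\|w^j-(w')^j\|_1$, so $D_0\le5k$. For $j\ge1$, indices in $G$ contribute nothing to $D_j$, and indices $n,n+1$ contribute at most $2$. The map $z\mapsto\phi(e^z)$ is $2$-Lipschitz. By Lemma 3(b), each of the at most $k$ other indices thus contributes at most $256\tau D_{j-1}$. Hence $D_j\le2+D_{j-1}/2$, and $D_R\le4+5k2^{-R}\le5$.

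*The score is stable.* Lemma 3(b) now gives $\Lambda_{w'}\le e^{640\tau}\Lambda_w$. Since $3(e^{640\tau}-1)\le1/k$, Lemma 2(b) yields $q'\le q+3$. This inequality is trivial when $q=k$. Exchanging the samples completes (c). ∎

### 5.2 The influence filter

**Proposition 3.** Suppose $q<k$.

(a) If $q_m<k$, then $v^m$ is admissible, $\|w-v^m\|_1\le q_m$, and $|a_{v^m}(x_i)|\le5\cdot2^m$ on $\operatorname{supp}v^m$.

(b) If also $q'<k$, then $|q_m-q_m'|\le6$ for all $m$. When $q_m,q_m'<k$, we have $|u^T(\theta_{v^m}-\theta_{(v')^m})|\le60\cdot2^m$.

*Proof.* The values set in step i of Algorithm 3 also obey the recursion in step ii. We can therefore use downward induction from a large $m$.

For (a), the vectors $v^m$ and $w$ differ only where $b_i^m>2$. Lemma 2(a) gives $\|w-v^m\|_1\le q_m$, and Proposition 2(b) gives admissibility. Next, $|a_{v^{m+1}}(x_i)|$ is at most $10\cdot2^m$ on $\operatorname{supp}v^{m+1}$ by induction, and less than $4\cdot2^m$ on $\operatorname{supp}v^m$ by construction. Apply Proposition 1(c) from $v^{m+1}$ to $v^m$, with $S=10\cdot2^m$, $D\le2k$, and $\nu=17\tau$ (valid by Lemma 3(b)). Influences on $\operatorname{supp}v^m$ change by at most $3400k\tau2^m\le2^m$, which proves (a).

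For (b), we show by induction that $|q_m-q_m'|\le6$, and that $\|v^m-(v')^m\|_1\le6$ whenever $q_m,q_m'<k$. For large $m$, this follows from Proposition 2(c).

If $q_{m+1}$ or $q_{m+1}'$ equals $k$, then $q_m,q_m'\in[k-6,k]$ and one of them equals $k$, so the claim holds at $m$. Otherwise, part (a) and Lemma 3(c) give
$$|b_i^m-(b')_i^m|\le170\tau\cdot10\cdot6\le1/k\qquad\text{on }\operatorname{supp}w\cup\operatorname{supp}w'.$$
By Lemma 2(b), the two scores at scale $m$ differ by at most $1+5$. Hence $|q_m-q_m'|\le6$.

Suppose both are below $k$. We have
$$|v_i^m-(v')_i^m|\le|w_i-w_i'|+\min\{w_i,w_i'\}\,\big|\phi(b_i^m/2)-\phi((b')_i^m/2)\big|.$$
On the supports, the last factor is at most $1/(2k)$, and it vanishes unless $b_i^m>2$ or $(b')_i^m>2$. By Lemma 2(a), the weights $\min\{w_i,w_i'\}$ of those indices sum to at most $2k$. Thus $\|v^m-(v')^m\|_1\le5+1$, which closes the induction. Lemma 3(c) with $S=5\cdot2^m$ gives the last claim. ∎

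## 6 Proofs of the release guarantees

### 6.1 Proof of Theorem 1

If $N\ge20$, apply Proposition 1 to the two samples with $D=2$, $\nu=1/N$, and $S=\Delta_{\mathcal X}/2$. It gives
$$N'\ge N-10,\qquad|\Delta_{\mathcal X}'-\Delta_{\mathcal X}|\le\frac{20}N\Delta_{\mathcal X},\qquad|u^T(\theta(P_n')-\theta(P_n))|\le\Big(1+\frac8N\Big)\Delta_{\mathcal X}.$$
If $N<20$, then $N'\ge N-20$ trivially. By symmetry $|N-N'|\le20$, so step i has privacy loss at most $\varepsilon_0$.

*Privacy.* If $N<N_0$, the noisy test passes with probability at most $\delta/2$. Apply Lemma 1 to the transcripts on which it does not pass.

If $N\ge N_0$, both samples are regular and $|\log(\Delta_{\mathcal X}'/\Delta_{\mathcal X})|\le40/N_0$. Step ii therefore has loss at most $\varepsilon_0$. With probability $1-\delta/2$ we have $\widehat\Delta\ge e^{-\zeta/10}\Delta_{\mathcal X}$. As $8/N_0\le\zeta/50$, the loss in step iii is then at most
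$$\varepsilon\,e^{\zeta/50+\zeta/10-\zeta/2}\le\varepsilon e^{-\zeta/3}\le(1-\zeta/4)\varepsilon.$$
The three losses sum to at most $\varepsilon$, and Lemma 1 applies.

*Accuracy.* Condition (C1) implies $N\ge N_0+40t$. With probability at least $1-\delta$, the test passes and $\widehat\Delta\le e^{\zeta/10}\Delta_{\mathcal X}$. The final noise then has scale at most $e^{3\zeta/5}\Delta_{\mathcal X}/\varepsilon\le(1+\zeta)\Delta_{\mathcal X}/\varepsilon$. ∎

### 6.2 Proof of Theorem 2

By the choice of $k$, each of the events $\mathrm{Lap}(6/\varepsilon_0)\ge k/4$ and $|\mathrm{Lap}(1/(k\varepsilon_0))|\ge1$ has probability at most $\delta/4$. Also $k-6\ge3k/4$ and $2t\le k/4$.

*Privacy.* Step i has loss at most $\varepsilon_0$ by Proposition 2(c). If $q\ge k-3$, its noisy score exceeds $k/2$ with probability at least $1-\delta/4$, and Lemma 1 applies to those transcripts.

Otherwise $q,q'<k$. Lemma 3(b) with $D\le5$ gives $|\log_2\sigma-\log_2\sigma'|\le1/k$. Proposition 3(b) shows that each $q_m$, and hence each $\rho_m$, changes by at most $6$. Steps ii and iv, and the exponential mechanism [14] in step iii, therefore each have loss at most $\varepsilon_0$.

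Exclude the transcripts on which $q_{\hat m}\ge k-6$ but the noisy score in step iv is at most $k/2$. They have probability at most $\delta/4$. On any remaining transcript that reaches step v, we have $q_{\hat m}<k-6$ and so $q_{\hat m}'<k$. Proposition 3(b) then bounds the loss of that step by $\varepsilon_0$. Lemma 1 gives total loss $5\varepsilon_0=\varepsilon$.

*Accuracy.* Under (C2), $w=\mathbf 1$ and $q=0$. Put $S=\max_i|a_{\mathbf 1}(x_i)|=\Delta_{\rm obs}/2$. With probability at least $1-\delta/2$, step i passes and $\sigma/2\le2^{m_0}\le4\sigma$. Cauchy–Schwarz gives $S\le\sigma\sqrt\tau\le2^{m_0}$, so $q_{m_0}=0$.

The smallest candidate $m$ with $q_m\le t$ has $\rho_m\le0$. Therefore
$$\mathbb P(\rho_{\hat m}\ge t)\le Je^{-\varepsilon_0t/12}=\beta/2.$$
Suppose $\rho_{\hat m}<t$. Then $q_{\hat m}<2t$, so step iv passes with probability at least $1-\delta/4$. Moreover, either $\hat m=m_1$, or $q_{\hat m-1}>0$ and hence $2^{\hat m-1}<S$. Thus
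$$2^{\hat m}\le\max\{2S,\ 8n^{-10}\sigma\}.$$
With $z=Q_{\mathbf 1}^{-1}u=H^{-1}u/n$, we have $\sigma^2=z^TQ_{\mathbf 1}z\le nS^2+n\lambda_{\rm reg}\|z\|_2^2$. Consequently
$$2^{\hat m}\le8\big(S+n^{-10}\sqrt{\lambda_{\rm reg}}\,\|H^{-1}u\|_2\big).$$
Propositions 1(b) and 3(a) bound the bias by $|u^T(\theta_{v^{\hat m}}-\theta(P_n))|\le2Sq_{\hat m}\le4St$. With probability $1-\beta/2$, the noise is at most $60\cdot2^{\hat m}\varepsilon_0^{-1}\log\frac2\beta$ in absolute value. Adding the two gives the claim.

*Cost.* Algorithm 2 uses $O(k)$ fits. Since $|a_w(x_i)|\le\sigma$ on $\operatorname{supp}w$, Algorithm 3 visits $J+O(1)$ scales in expectation. Finally, $J=O(k)$ because $\delta\le1/n$. ∎

## 7 Lower bounds: proof of Theorem 3

We use packing arguments. For samples $P,P'$ differing in at most $j$ observations, iterating Definition 1 gives
$$\mathbb P(\mathcal A(P)\in E)\le e^{j\varepsilon}\big(\mathbb P(\mathcal A(P')\in E)+\delta/\varepsilon\big).\tag{6}$$

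**Part (a).** Let $z_1,\dots,z_d$ be the rows of a Hadamard matrix, ordered so that $u^Tz_1\ne0$. Take $m$ copies of $(z_1,s)$. Fill the rest of the sample with at least $m$ copies of each $(z_j,0)$, $j\ge2$; when $d=1$, we take $m=n$.

The minimizer is $sz_1/d$ and all residuals vanish. Thus $H=\frac12P_nxx^T$ for every $s$, with $\lambda_{\min}(H)=md/(2n)$. Both references give $L=2n/m$.

Let $E_s$ be the interval of radius $b$ about $s\,u^Tz_1/d$. On the sample with $s=0$, the probability of $E_s$ tends to zero as $s\to\infty$. The hypothesis on $n$ says that $e^{m\varepsilon}<\delta^{-1/2}$. By (6), the probability of $E_s$ on the sample with parameter $s$ is eventually below $\sqrt\delta/\varepsilon\le\frac12$.

**Part (b).** Let $j=\lfloor\varepsilon^{-1}\log\frac1{4\beta}\rfloor$, so that $\frac1{4\varepsilon}\log\frac1\beta\le j\le k$. Let $x_*$ attain $S=\max_i|a_{\mathbf 1}(x_i)|>0$. Form $P^\pm$ by replacing the first $j$ observations with copies of $(x_*,\ x_*^T\theta(P_n)\pm10)$.

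Proposition 1 and Corollary 2 apply with $\nu=\tau$, $D=2j$, and $\eta\le2\cdot10^{-5}$. They give the stated bounds on $\Delta_{\rm obs}$ and $L$.

Now subtract the two expansions in Proposition 1(b). The inserted points have $|h'|\ge0.99$, with opposite signs in the two samples. At each removed point, the two values of $h'$ differ by at most $4\eta$. Therefore
$$|u^T(\theta(P^+)-\theta(P^-))|\ge(1.98-4\eta-16\eta)jS>jS.$$
If $\mathcal A$ had error below $jS/2$ with probability at least $1-\beta$ on both samples, then (6) would give $1-\beta\le2\beta e^{j\varepsilon}\le\frac12$, a contradiction. Finally, $jS/2\ge\frac{\Delta_{\rm obs}(P_n)}{16\varepsilon}\log\frac1\beta$.

**Part (c).** We pack over scales, following the idea behind the iterated-logarithm bound of Dong and Yi [9] for empirical means. Let $N=\lfloor\frac18\log_8n\rfloor$ and $j=\lfloor\varepsilon^{-1}\log(N/5)\rfloor$. For large $n$, we have $1\le j\le\sqrt n$ and $\delta/\varepsilon\le1/N$.

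For $l=1,\dots,N$, let $z_l=8^l\le n^{1/8}$, and define $\theta_l$ by $(n-j)\tanh(\theta_l/2)=jz_l/2$. Let $P^l$ consist of $n-j$ copies of $(1,0)$ and $j$ copies of $(z_l,\ z_l\theta_l+\log3)$. Since $\tanh(\frac12\log3)=\frac12$, its minimizer is $\theta_l$. For large $n$,
$$\frac{jz_l}n\le\theta_l\le\frac{2jz_l}n,\qquad H\ge\frac13,\qquad\Delta_{\rm obs}\le\frac{6z_l}n,\qquad L\le3n^{1/4}.$$
As $k=O(\sqrt n)$, condition (C2) holds.

The intervals $E_l$ of radius $jz_l/(2n)\ge j\Delta_{\rm obs}(P^l)/12$ about $\theta_l$ are disjoint. Some $E_l$ therefore has probability at most $1/N$ under $\mathcal A(P^1)$. By (6), its probability under $\mathcal A(P^l)$ is at most $\frac N5\cdot\frac2N<\frac12$. Since $j\asymp\varepsilon^{-1}\log\log n$, the claim follows. ∎

## 8 Discussion

The control variables raise the sample size needed for private release in proportion to the leverage. Once that sample size is available, they affect the error only through the influences of the observed points. The constants in our thresholds are large and unoptimized, and we make no claim about performance at practical sample sizes.

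Two questions remain. First, Theorem 3(a) is a worst case over samples of a given leverage. Well-spread random designs allow smaller thresholds, as [6] illustrates, and we do not know how far an efficient mechanism can lower the threshold while keeping the error of Corollary 1. Second, we use a bound on $h'$. Treating least squares or Poisson regression would require filtering residuals as well, perhaps along the lines of [4].

## Appendix A: Proof of Corollary 1

The algorithm and the claim are invariant under $(x,u)\mapsto(\Sigma^{-1/2}x,\Sigma^{-1/2}u)$, so assume $\Sigma=I$. Constants below depend only on $K$.

At $\theta^\star$, the gradients $-\tanh(\xi_i/2)x_i$ are independent, centered, and sub-Gaussian. Standard net bounds [17, Ch. 4] show that, with probability at least $1-\beta/3$,
$$\max_i\|x_i\|_2^2\le C\Big(d+\log\frac n\beta\Big),\qquad\widehat\Sigma\preceq CI,\qquad\|P_n\dot\ell_{\theta^\star}\|_2\le C\sqrt{\frac{d+\log(1/\beta)}n}.$$

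*Curvature.* By the Paley–Zygmund inequality, there is $p>0$ with $\mathbb P(|z^Tx|\ge\frac12)\ge p$ for all unit $z$. Choose a constant $b$ such that $\mathbb P(|v^Tx|>b)\le p/2$ whenever $\|v\|_2\le1$. Each event
$$\{|z^Tx|\ge\tfrac12,\ |v^Tx|\le b,\ |\xi|\le1\}$$
then has probability at least $p/4$, and these events form a class of VC dimension $O(d)$. With probability at least $1-\beta/3$, their empirical frequencies all lie within $C\sqrt{(d+\log(1/\beta))/n}\le p/8$ of their probabilities [10].

On each such event, $h''(x^T(\theta^\star+v),y)$ is at least a positive constant. Hence $P_n\ddot\ell_\theta\succeq cI$ throughout the unit ball about $\theta^\star$. Together with the gradient bound, this shows that $P_n$ is regular and
$$\|\theta(P_n)-\theta^\star\|_2\le C\sqrt{(d+\log(1/\beta))/n}<1,\qquad cI\preceq H\preceq\widehat\Sigma\preceq CI.\tag{7}$$
Thus $L\le C(d+\log\frac n\beta)$, and (C2) holds.

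*Influence.* Let $w^{-i}$ denote unit weights with observation $i$ removed. Set $z_i=Q_{w^{-i}}^{-1}u$ if $w^{-i}$ is regular and $Q_{w^{-i}}\succeq\frac{cn}2I$, and set $z_i=0$ otherwise. Then $z_i$ is independent of $x_i$, and $\|z_i\|_2\le2\|u\|_2/(cn)$. By a union bound, with probability at least $1-\beta/3$,
$$\max_i|z_i^Tx_i|\le\frac{C\|u\|_2}n\sqrt{\log\frac n\beta}.$$
On the preceding events, apply Proposition 1 with $D=1$, $\nu=\tau$, and $S=\Delta_{\rm obs}/2$. It shows that $z_i=Q_{w^{-i}}^{-1}u$ and $|a_{\mathbf 1}(x_i)-z_i^Tx_i|\le10\tau S\le S/2$ for every $i$. Therefore $S\le2\max_i|z_i^Tx_i|$, and Theorem 2 gives the corollary. ∎

For centered Gaussian covariates, the law of $\theta(P_n)-\theta^\star$ is rotation invariant in these coordinates. At any fixed confidence level, (7) then gives $|u^T(\theta(P_n)-\theta^\star)|=O(\|u\|_2/\sqrt n)$. Combining this with Corollary 1 yields the sample complexity stated in Section 3.3.
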